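# Permanent Anti-Learning: Support Vector Machines Whose Test Error Tends to One

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier anti-learns when it fits its training set and yet does systematically worse than guessing on new data. This is usually regarded as an effect of small samples. We ask whether it can survive unlimited independent sampling from one fixed distribution, and show that it can. There is a noise-free, balanced distribution on a compact subset of Hilbert space on which the test error of the hard margin support vector machine tends to *one* almost surely, for linear, polynomial and Gaussian kernels alike. For the linear machine without bias, the accuracy can decay at any subexponential rate, which is optimal for nearly separable data. In particular, this machine can misclassify *every* example of an infinite i.i.d. stream with probability arbitrarily close to one. Finally, the expected error of the soft margin machine can tend to one whenever its cost parameter tends to infinity, however slowly.

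## 1 Introduction

A learning algorithm that fails is normally expected to do about as well as a coin. Kowalczyk and Chapelle [9] proved that it can do much worse. On the vertices of suitable class symmetric polyhedra, a wide family of kernel machines orders all unseen points contrary to their labels. They called this *perfect anti-learning*. They attributed it to very small samples in high dimension, and listed learning curves under i.i.d. sampling as a topic for future work.

On their data the effect is temporary: an i.i.d. sample eventually contains every vertex, and a machine that fits the sample then makes no errors. The geometry also seems hostile to anything more lasting. The polyhedron anti-learns because no point has a close neighbour of its own class, whereas in a large i.i.d. sample from a separable space nearly every point has many. So we ask: *can anti-learning be permanent?* That is, can the test accuracy on one fixed distribution tend to zero as the sample grows?

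We show that it can. In Section 2 we take an infinite perfectly anti-learning set and replace its points by arcs. In Section 3 we prove that on these arcs the hard margin support vector machine (SVM) has expected accuracy $O(1/n)$ after $n$ examples, for all the usual kernels. Section 3.1 determines how fast the accuracy can decay when there is no bias term. Section 3.2 shows that the phenomenon occurs for every diverging sequence of soft margin costs. Section 4 compares these results with earlier work.

## 2 Geometry of Anti-Learning Arcs

Let $H$ be an infinite dimensional separable Hilbert space. Examples $(x_1,y_1),(x_2,y_2),\dots$ are drawn independently from a distribution $P$ on $H\times\{\pm1\}$.

**Standing Assumption:** $\|x\|\le1$ almost surely, and each label has probability $1/2$.

We call $P$ *noise-free* if $y$ is a function of $x$. Given a kernel $k$ with feature map $\Phi$ and a cost $C\in(0,\infty]$, the SVM [7, 16] returns $f_n=w\cdot\Phi+b$, where $(w,b)$ minimizes

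$$\tfrac12\|w\|^2+C\sum_{i=1}^n\big(1-y_i(w\cdot\Phi(x_i)+b)\big)_+ .\tag{1}$$

The value $C=\infty$ means the hard margin. The machine is *with bias* if $b$ is free and *without bias* if $b=0$. If $b$ is not unique, any measurable choice is allowed. The optimality conditions provide weights $0\le\alpha_i\le C$ such that

$$w=\sum_i\alpha_iy_i\Phi(x_i),\qquad \alpha_i>0\Rightarrow y_if_n(x_i)\le1,\qquad \alpha_i<C\Rightarrow y_if_n(x_i)\ge1.\tag{2}$$

With bias we also have $\sum_i\alpha_iy_i=0$. The minimum of (1) equals $\sum_i\alpha_i-\frac12\|w\|^2$, so $\sum_i\alpha_i$ is at most twice that minimum.

### 2.1 Performance Measures

We use the population versions of the measures in [9]. The accuracy is $\mathrm{ACC}(f)=P(yf(x)>0)$. The area under the ROC curve is

$$\mathrm{AROC}(f)=\mathbb P\big(f(x_-)<f(x_+)\big)+\tfrac12\,\mathbb P\big(f(x_-)=f(x_+)\big),$$

where $x_+$ and $x_-$ are independent draws from the two classes. Both are controlled by $\mathrm{ACC}^+(f):=P(yf(x)\ge0)$:

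$$\mathrm{ACC}(f)\le \mathrm{ACC}^+(f),\qquad \mathrm{AROC}(f)\le2\,\mathrm{ACC}^+(f).\tag{3}$$

The second bound holds because a pair with $f(x_+)<0<f(x_-)$ contributes nothing to AROC.

**Definition 1.** *A machine* anti-learns permanently *on $P$ if $\mathbb E\,\mathrm{ACC}^+(f_n)\to0$ as $n\to\infty$.*

### 2.2 Obtuse Arcs

Choose unit vectors $v_1,v_2,\dots$ with

$$v_r\cdot v_s=-2^{-r-s}\qquad(r\ne s).$$

They exist and are linearly independent, since every finite section of this Gram matrix is strictly diagonally dominant. For each $r$ choose a curve $\xi_r:[0,1]\to H$ with $\xi_r(t)\cdot\xi_r(t')=e^{-|t-t'|}$. The curves lie in mutually orthogonal subspaces, all orthogonal to the $v_s$. Put

$$\delta_r=2^{-2r^2-4r},\qquad x_r(t)=(-1)^r\delta_r\big(v_r+\xi_r(t)\big).$$

The *arc* $X_r=x_r([0,1])$ carries the label $(-1)^r$. The set $X=\{0\}\cup\bigcup_rX_r$ is compact. A probability vector $p=(p_r)$ defines a noise-free distribution $P_p$ without atoms: draw $r$ according to $p$, and then draw $t$ uniformly.

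Points on different arcs have a negative inner product if their labels agree, and a positive one otherwise. This is the sign pattern behind Theorem 1 of [9]. What remains to be handled is that the test point will usually lie on an arc that already contains many training points. The following properties suffice.

**Definition 2.** *Let $0<a\le1$. A kernel $\kappa$ on $X$ is* $a$-adapted *if:*

*(i) for $r\ne s$, we have $(-1)^{r+s}\kappa(x_r(t),x_s(t'))=-\kappa_{rs}$, where $\kappa_{rs}\ge a\delta_r\delta_s2^{-r-s}$ does not depend on $t,t'$;*

*(ii) $\kappa(x_r(t),x_r(t'))=\psi_r(|t-t'|)$, where $\psi_r\in C^2[0,1]$ and*

$$\psi_r\le\delta_r^2/a,\qquad \psi_r'\le-a\delta_r^2,\qquad \psi_r''\ge a\delta_r^2.$$

By a *standard kernel* we mean $x\cdot x'$, or $(1+x\cdot x')^d$ with an integer $d\ge1$, or $e^{-\gamma\|x-x'\|^2}$ with $0<\gamma\le1$. Larger values of $\gamma$ can be accommodated by shrinking $X$.

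**Lemma 1.** *Fix a standard kernel and either bias convention. There is an $a$-adapted kernel $\kappa$, for some $a>0$, with the following property. For every sample from the arcs, the hard margin SVM exists and has the same sign on $X$ as a function*

$$F=\beta+\sum_i\alpha_iy_i\,\kappa(x_i,\cdot),\qquad \beta\in\mathbb R,\quad \alpha_i\ge0.$$

*Moreover, there are $\theta_r\in[1,2]$ such that $y_iF(x_i)\ge\theta_r$ for all $x_i\in X_r$, with equality if $\alpha_i>0$. For the linear kernel without bias, $F=f_n$, $\beta=0$ and $\theta_r=1$.*

The proof is a direct calculation, given in the Appendix.

## 3 Permanent Anti-Learning Theorem

A training point on a very small arc needs a very large weight. By the sign pattern, this weight pushes every larger arc far to the wrong side of the decision boundary. The machine then lifts the training points on those arcs back to the margin, and no further. Between them the decision function sags, and it falls below zero almost at once. The next lemma makes this precise.

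**Lemma 2.** *Let $F$ be as in Lemma 1, for a sample of size $n$. Suppose that $X_q$ contains a training point and $(-1)^q\beta\le0$. Then, under $P_p$,*

$$\mathrm{ACC}^+(F)\le\sum_{r\ge q}p_r+\frac{2n}{a^2}\,2^{-q}.\tag{4}$$

*If $\beta=0$ and no arc of index above $q$ contains a training point, the sum may be replaced by $p_q$.*

*Proof.* Write a training point on $X_r$ as $x_r(t_i)$, and put

$$A_r=\sum_{x_i\in X_r}\alpha_i,\qquad E_r=\sum_{s\neq r}\kappa_{rs}A_s,\qquad V_r(t)=\sum_{x_i\in X_r}\alpha_i\psi_r(|t-t_i|).$$

The signed output along $X_r$ is

$$M_r(t):=(-1)^rF(x_r(t))=(-1)^r\beta-E_r+V_r(t),$$

where $E_r\ge0$ and $V_r\le A_r\delta_r^2/a$.

Suppose $A_r>0$. Call $t_i$ a *knot* if $\alpha_i>0$, and let $\eta(t)\le1$ be the distance from $t$ to the nearest knot on this arc. We have $M_r=\theta_r$ at every knot. Between consecutive knots, $M_r''\ge a\delta_r^2A_r$. Beyond the extreme knots, $M_r$ decreases away from them at rate at least $a\delta_r^2A_r$. In both cases

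$$M_r(t)\le\theta_r-\tfrac12a\delta_r^2A_r\,\eta(t)^2.\tag{5}$$

At a training point on $X_q$ we have $1\le M_q\le-|\beta|+A_q\delta_q^2/a$. Hence $A_q\ge a(1+|\beta|)/\delta_q^2$. Since $\delta_{q-1}/\delta_q=2^{4q+2}$, every $r<q$ satisfies

$$E_r\ge\kappa_{rq}A_q\ge L(1+|\beta|),\qquad L:=a^22^{2q+2}.$$

If $L<1$, the right side of (4) exceeds one. So assume $L\ge1$. Then $M_r\le V_r-L$ for all $r<q$.

If such an arc has no training point, then $M_r<0$ everywhere on it. Otherwise $V_r\ge L$ at a training point, so $\delta_r^2A_r\ge aL$, and (5) gives

$$M_r(t)\le2-\tfrac12a^2L\,\eta(t)^2.$$

Thus $M_r(t)\ge0$ forces $\eta(t)\le2^{-q}/a^2$. There are at most $n$ knots, so such $t$ form a set of measure at most $2n2^{-q}/a^2$. This proves (4).

Under the additional hypotheses, $M_r=-E_r\le-\kappa_{rq}A_q<0$ for all $r>q$. □

**Theorem 1.** *Let $p_{2j-1}=p_{2j}=2^{-j-1}$ for $j\ge1$. For every standard kernel, the hard margin SVM, with or without bias, anti-learns permanently on $P_p$. More precisely,*

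$$\mathbb E\,\mathrm{ACC}(f_n)=O(1/n),\qquad \mathbb E\,\mathrm{AROC}(f_n)=O(1/n),$$

*and both $\mathrm{ACC}(f_n)$ and $\mathrm{AROC}(f_n)$ tend to $0$ almost surely.*

*Proof.* Let $J$ be the largest $j\ge1$ such that the arcs of index at least $2j-1$ contain training points of both labels. Put $J=0$ if there is no such $j$, and let $Z=2^{-J}$.

If $J\ge1$, then whatever the sign of $\beta$, Lemma 2 applies with some $q\ge2J-1$. Therefore

$$\mathrm{ACC}^+(f_n)\le2Z+4nZ^2/a^2,$$

and this bound is trivial for $J=0$.

Each label has mass $2^{-j}$ on the arcs of index at least $2j-1$, so $\mathbb P(J<j)\le2e^{-n2^{-j}}$. For every fixed $m\ge1$,

$$\mathbb E Z^m\le\sum_{j\ge1}2^{-m(j-1)}\cdot2e^{-n2^{-j}}=O(n^{-m}).$$

Hence $\mathbb E\big[\mathrm{ACC}^+(f_n)^2\big]=O(n^{-2})$. It follows that $\mathbb E\,\mathrm{ACC}^+(f_n)=O(1/n)$ and that $\sum_n\mathrm{ACC}^+(f_n)^2<\infty$ almost surely. Now apply (3). □

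### 3.1 Misclassifying Every Example

Perfect anti-learning in [9] means that no unseen point is classified correctly. Its natural counterpart for a stream is a machine that is retrained after each example and never predicts the next one correctly. This too can happen.

**Theorem 2.** *Let $f_n$ be the hard margin linear SVM without bias.*

*(i) For every positive sequence $\epsilon_n$ with $\frac1n\log\epsilon_n\to0$, there is a balanced distribution $P_p$ such that $\mathbb E\,\mathrm{ACC}^+(f_n)\le\epsilon_n$ for all $n\ge1$.*

*(ii) For every $\epsilon>0$ there is a balanced distribution $P_p$ such that*

$$\mathbb P\big(y_{n+1}f_n(x_{n+1})<0\ \text{ for all } n\ge1\big)\ge1-\epsilon.$$

*(iii) Conversely, let $P$ be any distribution for which $f_n$ exists almost surely, and which is* nearly separable: *$\sup_wP(y\,w\cdot x>0)=1$. Then $\frac1n\log\mathbb E\,\mathrm{ACC}(f_n)\to0$.*

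Every $P_p$ is nearly separable, because the $v_r$ are linearly independent. So among nearly separable distributions every subexponential rate of anti-learning occurs, and no exponential rate does.

*Proof.* (i) Let $j(n)$ be the largest $j\le n$ with $(1-2^{1-j})^n\le\epsilon_n/2$. The value $j=1$ always qualifies, and $j(n)\to\infty$ by the assumption on $\epsilon_n$. Each value of $j(n)$ is thus taken finitely often. We can therefore choose even integers $D_j$ with $D_{j+1}\ge2D_j$ and

$$\frac1{D_j}+\frac{2n}{a^2}2^{-D_j}\le\frac{\epsilon_n}2\qquad\text{whenever } j(n)=j.$$

Spread mass $2^{-j}$ uniformly over the $j$-th block of indices, $D_j<r\le2D_j$. The resulting distribution is balanced.

With probability at least $1-\epsilon_n/2$, the sample meets a block numbered $j=j(n)$ or higher. The largest sampled index $q$ then satisfies $q>D_j$ and $p_q\le1/D_j$. The last part of Lemma 2 gives $\mathrm{ACC}^+(f_n)\le\epsilon_n/2$ on this event.

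(ii) Apply (i) with $\epsilon_n=\epsilon/(n(n+1))$ and take a union bound.

(iii) We use the classical leave-one-out bound for separating hyperplanes through the origin [16, Ch. 10]. It says that if $\|x\|\le1$ and $y\,w\cdot x\ge1$ almost surely, then $\mathbb P(y_{n+1}f_n(x_{n+1})\le0)\le\|w\|^2/(n+1)$.

Given $\epsilon>0$, choose $w$ so that the set $\{y\,w\cdot x\ge1\}$ has probability at least $1-\epsilon$. Conditioning on the first $n+1$ examples lying in this set gives, for large $n$,

$$\mathbb E\,\mathrm{ACC}(f_n)\ge(1-\epsilon)^{n+1}\Big(1-\frac{\|w\|^2}{n+1}\Big).$$

As $\epsilon$ is arbitrary, the claim follows. □

*Remark 1.* Parts (i) and (ii) also hold for minimum norm least squares regression. Indeed, when $\beta=0$ every sampled arc has $A_r>0$, and by (5) every training point lies at a knot. So $f_n(x_i)=y_i$ for all $i$. Since $w$ is in the span of the sample, $f_n$ is the minimum norm interpolant.

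### 3.2 From Hard Margin to Soft Margin

Now let the cost $C=C_n$ depend on the sample size. We work with the linear kernel, which through the feature map covers every kernel with $k(x,x)\le1$ and a separable feature space.

Let $R^*\le1/2$ be the Bayes error. Call $P$ *well specified* if

$$\inf_w\mathbb E(1-y\,w\cdot x)_+=2R^*.$$

The right side is the least hinge risk of any measurable function [17]. A universal kernel on a compact metric space makes every distribution well specified.

**Proposition 1.** *Let $P$ be well specified and let $nC_n\to\infty$. Along any subsequence on which $C_n$ is bounded, the error of $\operatorname{sign}f_n$, with or without bias, tends to $R^*$ almost surely.*

This follows from standard arguments, recalled in the Appendix, and we claim no novelty for it. The next theorem shows that once the cost diverges, the limiting error can jump from zero to one.

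**Theorem 3.** *For every sequence $C_n\in(0,\infty]$ with $C_n\to\infty$, there is a noise-free, well specified distribution on which the linear SVM with costs $C_n$, with or without bias, anti-learns permanently.*

A single example can now have weight at most $C_n$, so the argument of Lemma 2 is not available. We use instead a chain of clouds, along which large total weight is handed from each cloud to its neighbour. Each cloud is built from nested regular simplices, so that at every sample size its points keep a private component.

*Proof.* We study a sample of size $n$ with cost $C=C_{n-1}$, and remove one example at the end.

**Construction.** Choose integers $1=N_0<N_1<\cdots$ such that $N_j$ divides $N_{j+1}$, $N_{j+1}\ge N_j^6$, and $C_{n-1}\ge j^2$ whenever $j\ge1$ and $n\ge N_j^2$. Let $l=l(n)$ be the largest $j$ with $N_j\le\sqrt n$, and put $\tau=\tau_n=1/(l+3)$. Then

$$l\to\infty,\qquad C\tau\to\infty,\qquad N_{l+2}>n^3.$$

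Take the rooted tree in which each node of depth $j-1$ has $N_j/N_{j-1}$ children. Give every node $\nu$ other than the root a unit vector $g_\nu$. Each group of siblings forms a regular simplex centred at $0$, and different groups span orthogonal subspaces. For a uniformly random infinite path $\nu_1,\nu_2,\dots$ put

$$\xi=\sum_{j\ge1}\frac{g_{\nu_j}}{\sqrt{j(j+1)}}.$$

The terms of depth at least $j$ have total squared norm $1/j$.

Let $e_1,e_2,\dots$ be orthonormal. Let $c_0=0$, let $c_r\in(0,\frac14]$ for $r\ge1$ be chosen below, and put

$$u_r=\sqrt{c_r}\,e_r-\sqrt{c_{r-1}}\,e_{r-1}.$$

For $r\ge1$ and $y=\pm1$, the *cloud* $(r,y)$ has probability $2^{-r-1}$ and label $y$. Its points are

$$x=y\,(u_r+2^{-r}\xi).$$

Each cloud uses its own copy of the tree, orthogonal to the other copies and to all $e_s$.

This distribution is noise-free and satisfies the standing assumption. Samples are almost surely separable, since their paths are distinct. The vector $w=\sum_{q\le s}q\,e_q/\sqrt{c_q}$ has $y\,w\cdot x=1$ on clouds with $r\le s$, and $y\,w\cdot x\ge-s$ elsewhere. Its hinge risk is at most $(s+1)2^{-s}$, so the distribution is well specified.

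**Regular samples.** Let $R$ be a positive integer. Call a cloud $(r,y)$ with $m$ training points *$R$-regular* if:

- (a) $n2^{-r-2}\le m\le n2^{-r}$;
- (b) the paths of these points pass through distinct nodes of depth $l+2$;
- (c) some set $I$ of at least $(1-1/R)m$ of these points has $\|\sum_{i\in I}\xi_i\|^2\le(1+1/R)m\tau$.

For a fixed cloud and fixed $R$, this has probability tending to one. Condition (a) is the law of large numbers, and (b) fails with probability at most $n^2/N_{l+2}<1/n$.

For (c), each of the at most $\sqrt n$ nodes of depth $l$ expects at least $2^{-r-1}\sqrt n$ visits. By Chernoff's bound, with probability tending to one, all these counts agree within a factor $1+o(1)$. Form $I$ by taking the minimum count of points from each such node, without looking deeper into the tree. The sum $\sum_I\xi_i$ has three orthogonal parts. The terms of depth at most $l$ cancel exactly. The terms of depths $l+1$ and $l+2$ are conditionally independent and centred, so their sum has expected squared norm at most $2m\tau/(l+1)=o(m\tau)$. Under (b), the remaining terms contribute exactly $|I|\tau$. Markov's inequality now gives (c).

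Let $\mathcal G_n$ be the event that all clouds with $r\le R+7$ are $R$-regular, and that at most $n2^{-R-6}$ training points lie in the other clouds. For fixed $R$ its probability tends to one. Choose $R=R(n)\to\infty$ so slowly that $\mathbb P(\mathcal G_n)\to1$ and $C\tau>2^{2R+14}$ for large $n$.

None of this involves the $c_r$. Each value of $R(n)$ is taken finitely often, so we may now fix the $c_r$ so that

$$c_{R(n)}\le\tau_n/n^2\qquad\text{for all }n.\tag{6}$$

From here on $n$ is large and $\mathcal G_n$ holds. All estimates are uniform on $\mathcal G_n$.

**Step 1: one cloud.** Consider a regular cloud $(r,y)$. Let $A$ be the sum of its weights $\alpha_i$, and put

$$h=1-yb-w\cdot u_r,\qquad\rho=4^{-r}\tau.$$

Let $\pi_i$ be the part of $y_ix_i$ that comes from depths at least $l+3$. Then $\|\pi_i\|^2=\rho$, and by (b) $\pi_i$ is orthogonal to every other training point.

For points of this cloud, $1-y_if_n(x_i)=h-4^{-r}\xi_i\cdot\sum_j\alpha_j\xi_j$, where $j$ runs over the cloud. So (2) says that the weights of the cloud maximize the concave function

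$$Q(\alpha)=h\sum_i\alpha_i-\tfrac12\,4^{-r}\Big\|\sum_i\alpha_i\xi_i\Big\|^2$$

subject to $0\le\alpha_i\le C$. It also gives $hA\ge4^{-r}\|\sum\alpha_i\xi_i\|^2\ge\rho\sum\alpha_i^2\ge\rho A^2/m$. Hence

$$A>0\ \Rightarrow\ h\ge\rho A/m.\tag{7}$$

Suppose $h>0$. The function $\chi(z)=hz-\rho z^2/2$ attains its maximum over $0\le z\le C$ at $\bar\alpha=\min(C,h/\rho)$, and increases up to that point. Compare the optimal weights with weights equal to $\bar\alpha$ on $I$ and zero elsewhere. Using (c) and $\rho\bar\alpha\le h$, we get

$$\sum_i\chi(\alpha_i)\ge Q(\alpha)\ge m\chi(\bar\alpha)-\frac{3mh\bar\alpha}{2R}.$$

If $\alpha_i<\bar\alpha/2$, then $\chi(\bar\alpha)-\chi(\alpha_i)\ge h\bar\alpha/2-3\rho\bar\alpha^2/8\ge h\bar\alpha/8$. Therefore

$$h>0\ \Rightarrow\ \text{all but at most }12m/R\text{ of the weights are at least }\tfrac12\min(C,h/\rho).\tag{8}$$

**Step 2: the cap $C$ is not the active bound in (8).** Suppose $C<\infty$. Evaluate (1) at $b=0$ and $w=\sum_i\pi_i/\|\pi_i\|^2$, summed over the clouds with $r\le R+7$. The value is at most $2^{R+8}n/\tau+Cn2^{-R-6}$. So the total weight of the whole sample is at most

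$$2^{R+9}n/\tau+Cn2^{-R-5}<Cn2^{-R-4}.$$

By (a), every cloud with $r\le R$ then has $A<Cm/4$. This is also true when $C=\infty$.

For $R\ge24$ and $h>0$, (8) gives $A\ge\frac m4\min(C,h/\rho)$, so the minimum must be $h/\rho$. Thus every cloud with $r\le R$ satisfies

$$h\le4\rho A/m\le16\cdot2^{-r}\,\tau A/n.\tag{9}$$

**Step 3: the chain forces large weights.** Let $A_r$ be the total weight of the two clouds $(r,\pm1)$. Put $\mu_r=w\cdot u_r$ and $B=1+|b|$. Since $u_1+\dots+u_r=\sqrt{c_r}\,e_r$, we have

$$\mu_1+\dots+\mu_r=c_r(A_r-A_{r+1}).\tag{10}$$

Fix $M\ge1$ and suppose that $A_1\le MBn/\tau$. We claim that $A_r\le2MBn/\tau$ for all $r\le R$, once $n$ is large.

Assume this bound for all indices up to $r$. For $q\le r$, apply (9) to a cloud $(q,y)$ with $yb=-|b|$. This gives $\mu_q\ge B(1-32M2^{-q})$, and then (10) gives

$$c_q(A_q-A_{q+1})\ge B(q-32M)\qquad(q\le r).\tag{11}$$

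Summing,

$$A_{r+1}\le A_1+32MB\sum_{1\le q<32M}c_q^{-1}\le2MBn/\tau$$

for all $n$ beyond a threshold depending only on $M$. This proves the claim by induction.

But (11) with $q=R\ge32M+1$, together with (6), gives $A_R\ge B/c_R\ge Bn^2/\tau$. This contradicts the claim for $n>2M$. As $M$ was arbitrary, $\tau A_1/(Bn)\to\infty$.

Next, $\mu_r\le B$ for all $r\le R$. If $A_r>0$, this follows from (7). If $A_r=0$, then $\mu_r\le0$, because $u_r\cdot u_s\le0$ for $s\neq r$. So for each fixed $r$, (10) gives

$$A_r\ge A_1-B\sum_{1\le q<r}q/c_q,\qquad\text{and hence}\qquad\frac{\tau A_r}{Bn}\to\infty.$$

One of the two clouds $(r,\pm1)$ has weight at least $A_r/2$, and by (7) its $h$ satisfies $h/B\to\infty$. The values of $h$ for the two clouds differ by $2|b|\le2B$, so both tend to infinity. Also $C\rho\to\infty$. By (8), for large $n$, all but a fraction $12/R$ of the points in these two clouds satisfy

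$$\alpha_i\rho>1.\tag{12}$$

**Step 4: leaving one out.** Let $i$ satisfy (12). Let $G$ be the objective (1) with example $i$ removed, and let $(w',b')$ be any minimizer of $G$. Put

$$z=y_ix_i-\pi_i,\qquad\tilde w=w-\alpha_i\pi_i.$$

The vectors $z$, $\tilde w$ and $w'$ are all orthogonal to $\pi_i$.

Replacing $w$ by $\tilde w$ leaves the outputs at the other examples unchanged. So by (2), $(\alpha_iz,\alpha_iy_i)$ is a subgradient of $G$ at $(\tilde w,b)$. Without bias the second coordinate is omitted. Therefore

$$0\ge G(w',b')-G(\tilde w,b)\ge\alpha_i\big[z\cdot(w'-\tilde w)+y_i(b'-b)\big].$$

It follows that

$$y_i(w'\cdot x_i+b')=w'\cdot z+y_ib'\le\tilde w\cdot z+y_ib=y_if_n(x_i)-\alpha_i\rho\le1-\alpha_i\rho<0.$$

So every SVM trained on the other $n-1$ examples misclassifies example $i$.

Fix $s$. The clouds with $r>s$ have total probability $2^{-s}$. By exchangeability, for large $n$,

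$$\mathbb E\,\mathrm{ACC}^+(f_{n-1})\le\mathbb P(\mathcal G_n^c)+12/R+2^{-s}.$$

Let $n\to\infty$ and then $s\to\infty$. □

Combining this with Proposition 1, we obtain:

**Corollary 1.** *Let $nC_n\to\infty$. The SVM with costs $C_n$ anti-learns permanently on some well specified distribution if and only if $C_n\to\infty$.*

## 4 Discussion

**Relation to earlier work on anti-learning.** The sign pattern of our arcs comes from [9]. The results there concern finite domains, as do recent leave-one-out results for kernel regression on the Boolean cube [18]. Under independent sampling, Bleakley and Ramdas [4] show that the nearest neighbour rule can fall below chance with one training example per class. When the dimension grows and the sample size is fixed, the SVM can misclassify all of one class [8, 11]. There the distribution changes along the limit and the balanced accuracy tends to $1/2$. We know of no earlier example in which the SVM becomes wrong on both classes of one fixed distribution.

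**Relation to consistency theory.** Steinwart proved that suitably regularized SVMs with universal kernels are universally consistent [14]. He also proved that the hard margin machine is consistent for noise-free classes at positive distance [13]. The Gaussian kernel is universal on compact subsets of $H$ [6], and in Theorem 1 the closures of the two classes meet only at the origin. A single point of contact can thus change the limiting error from zero to one. Nearest neighbour rules are also known to lose consistency in infinite dimension [5], through a failure of the density theorem. That mechanism plays no part here.

**Beyond catastrophic over-fitting.** Known inconsistency results for kernel interpolation, such as [3, 12], bound the squared error from below when labels are noisy. In the taxonomy of [10], the worst regime for classification is convergence to chance level. Theorems 1 and 2 exhibit a further regime, which needs no label noise. In it, $-f_n$ misclassifies the entire training set while its test accuracy tends to one.

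The private components in Theorem 3 are borrowed from the theory of benign over-fitting [1], where a slowly decaying spectrum lets a machine absorb noisy labels harmlessly. Here the same device absorbs the correct labels.

**The data are easy to learn.** Each arc is at positive distance from the rest of $X$, so the nearest neighbour rule has accuracy tending to one on $P_p$. By Proposition 1, so does the Gaussian SVM with any fixed finite cost. On the polyhedron of [9] all these methods fail together. Our examples defeat specifically the machines with hard or increasingly hard margins.

**The role of dimension.** By VC theory [16], a linear machine that fits its sample cannot anti-learn permanently in a finite dimensional feature space. The input space, however, can be small. The set $X$ is homeomorphic to a compact subset of the real line, so Theorem 1 also holds for a suitable continuous universal kernel on such a subset.

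**Open questions.** Our results leave the following undecided.

1. Is the rate $O(1/n)$ of Theorem 1 the fastest possible for the machine with bias?
2. Does Theorem 3 hold for the Gaussian kernel on $H$, or with almost sure convergence?
3. Can anti-learning be exponentially fast on distributions that are not nearly separable?

## Conclusions

Anti-learning is not confined to small samples. On a fixed noise-free distribution, more data can drive the test error of a support vector machine to one. This happens for the usual kernels with a hard margin, and for the linear kernel with any diverging cost. Without bias it can happen so quickly that the machine never makes a correct prediction.

## Appendix: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Distinct points of the arcs are linearly independent, because $e^{-|t-t'|}$ is strictly positive definite. So samples are separable for the linear kernel. They are also separable for the polynomial kernels, whose function spaces contain the linear functions, and for the Gaussian kernel, which is strictly positive definite.

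Let $\varphi\in C^2[-\frac12,\frac12]$ satisfy $\varphi(0)=0$, $\varphi''\ge0$ and $a_0\le\varphi'\le1/a_0$ for some $a_0>0$. We check that $\varphi(x\cdot x')$ is $(a_0/3)$-adapted. Condition (i) holds because $\varphi(z)$ has the sign of $z$ and $|\varphi(z)|\ge a_0|z|$. For (ii), we have $\psi_r(t)=\varphi(\delta_r^2(1+e^{-t}))\le2\delta_r^2/a_0$ and

$$\psi_r''\ge-\psi_r'=\varphi'\,\delta_r^2e^{-t}\ge a_0\delta_r^2/3.$$

This applies to $\varphi(z)=z$, to $(1+z)^d-1$ and to $e^{2\gamma z}-1$.

*Linear and polynomial kernels.* Take $\kappa=k-k(0,0)$, $F=f_n$, $\theta_r=1$ and $\beta=b+k(0,0)\sum_i\alpha_iy_i$. The claim is then (2).

*Gaussian kernel without bias.* Put $g(x)=e^{-\gamma\|x\|^2}$, so that $k(x,x')=g(x)g(x')e^{2\gamma x\cdot x'}$. On $X_r$ the function $g$ is a constant $g_r\in[1-2\gamma\delta_r^2,1]$. Take $F=f_n/g$ and $\kappa=e^{2\gamma x\cdot x'}-1$, with weights $\alpha_ig(x_i)$ and $\theta_r=1/g_r$.

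*Gaussian kernel with bias.* Since $\sum_i\alpha_iy_i=0$, the function $F=f_n$ has the required form, with $\theta_r=1$ and

$$\kappa(x,x')=k(x,x')-g(x)-g(x')+1=g(x)g(x')\big(e^{2\gamma x\cdot x'}-1\big)+(1-g(x))(1-g(x')).$$

For $x\in X_r$ and $x'\in X_s$ with $r\ne s$, put $z=|x\cdot x'|=\delta_r\delta_s2^{-r-s}$. The first term on the right has the sign of $x\cdot x'$ and modulus at least $\gamma z/2$. The second is at most $4\gamma^2\delta_r^2\delta_s^2\le\gamma z/4$, because $\delta_r\le2^{-r-2}$ and $\gamma\le1$. This gives (i).

On a single arc, $\kappa$ is the adapted kernel $e^{2\gamma x\cdot x'}-1$ multiplied by $g_r^2\in[\frac12,1]$, plus a constant that is at most $\delta_r^2$. This gives (ii), after decreasing $a$. □

*Proof of Proposition 1.* We combine clipping [15] with Rademacher bounds [2]. Let $C_n\le K$ along the subsequence. Comparing (1) with its value at $(0,0)$ gives $\|w\|\le W:=\sqrt{2Kn}$. Once both labels have appeared, we also have $|b|\le1+W$, since otherwise decreasing $|b|$ would lower (1).

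Let $\mathcal L$ and $\mathcal L_n$ be the true and empirical risks for the 1-Lipschitz loss $\min(2,(1-z)_+)$, evaluated at $z=yf(x)$. Fix $\epsilon>0$ and a finite rank orthogonal projection $\Pi$ with $\mathbb E\|x-\Pi x\|^2\le\epsilon^2$.

First fix $(\Pi w,b)$ and let $w-\Pi w$ range over the ball of radius $W$. Symmetrization and contraction bound the expected supremum of $\mathcal L-\mathcal L_n$ by $2W\epsilon/\sqrt n=2\epsilon\sqrt{2K}$. By the bounded differences inequality, the supremum exceeds this bound by $\epsilon$ with probability at most $e^{-n\epsilon^2/2}$.

The possible pairs $(\Pi w,b)$ have an $\epsilon$-net of size polynomial in $n$. A union bound and the Borel–Cantelli lemma, followed by $\epsilon\to0$, give $\mathcal L(f_n)\le\mathcal L_n(f_n)+o(1)$ almost surely.

For every fixed $w^*$, optimality in (1) gives

$$\mathcal L_n(f_n)\le\frac1n\sum_i(1-y_i\,w^*\cdot x_i)_++\frac{\|w^*\|^2}{2nC_n}.$$

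Hence $\limsup\mathcal L(f_n)\le2R^*$ almost surely. Finally, $\mathcal L(f_n)$ is the hinge risk of $f_n$ clipped to $[-1,1]$, and clipping preserves signs. The excess classification error is at most the excess hinge risk [17], so it tends to zero. □
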